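# Identifying Temporal Causal Relations from Subsampled Data: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector autoregressions are a standard tool for the causal analysis of time series, but data are often recorded more slowly than the causal interactions take place. Gong et al. (2015) stated that, with non-Gaussian noise, the transition matrix at the causal frequency is still identifiable, and derived this from two theorems on overcomplete independent component analysis. In this paper we ask how little is needed to prove their result. We first show that the printed statement is false: it omits a hypothesis of those two theorems, that the mixing matrix has no proportional columns. With this hypothesis restored, we prove all of its conclusions from first principles, using finite differences and a single norm. The argument also extends to almost every stable matrix on any connected causal graph with self-loops.

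## 1. Introduction

Granger causal analysis usually reads causal relations off the transition matrix $A$ of a vector autoregressive (VAR) model. If only every $k$th observation is kept, regression returns $A^k$, and second-order information does not in general determine the original model (Palm & Nijman, 1984). Mlikota (2026) studies the remaining ambiguity for scalar Gaussian autoregressions.

Gong et al. (2015, Theorem 2) proposed to resolve the ambiguity by non-Gaussianity. The regression residual is a mixture of independent noise terms with mixing matrix $L=[I\ A\ \cdots\ A^{k-1}]$. They recover the columns of $L$ by Theorem 10.3.1 of Kagan et al. (1973), group them by the uniqueness theorem of Eriksson & Koivunen (2004), and sort each group by Euclidean length. Tank et al. (2019) restate the result and extend the approach to structural and mixed-frequency models. Forré (2026, Appendix B) gives a full modern proof of the theorem of Kagan et al., from finite differences and Marcinkiewicz's theorem.

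This argument has two gaps. First, the quoted theorems concern matrices whose columns are non-zero and pairwise non-proportional; see the statement in Pandeva & Forré (2023, Theorem A.1), and also Wang & Seigal (2024, Proposition 2.6). The matrix $L$ need not be of this kind. Second, the sorting assumes that a stable matrix shortens every vector, which is false for Euclidean length.

The first gap cannot be closed. **Every conclusion of the printed theorem has a counterexample, so we do not prove it verbatim.** We prove all of its conclusions after adding a weak form of the omitted hypothesis.

We keep the plan of Gong et al., to match columns and then sort them, but need no theorem of independent component analysis (ICA). Three observations make this possible.

- Every candidate for $L$ begins with the block $I$. Comparing this block first ties the competing noise to the true noise, which removes the uniqueness theorem and all assumptions on the competing noise.
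- The assumptions already prevent the log-characteristic functions from being polynomials. The classical differencing device of Darmois (1953) and Skitovich (1954) then suffices, without Marcinkiewicz's theorem.
- The usual Lyapunov norm of a stable matrix (Stein, 1952) depends only on $A^k$ and the unsorted columns of $L$. It is therefore shared by all candidates and sorts them simultaneously.

The rest of the paper is arranged as follows. Section 2 fixes the model and the assumptions. Section 3 gives the counterexamples, the identifiability theorem, and an extension to graphs with sinks. Section 4 concludes.

## 2. The VAR Model and Its Subsampling Representations

Consider the $n$-dimensional process

$$\mathbf x_t=A\mathbf x_{t-1}+\mathbf e_t .$$

Each $\mathbf e_t$ is independent of the past and is distributed as $\mathbf e=(e_1,\dots,e_n)^\top$, which has independent components. The observations $\tilde{\mathbf x}_t=\mathbf x_{1+(t-1)k}$ satisfy

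$$\tilde{\mathbf x}_{t+1}=A^k\tilde{\mathbf x}_t+\sum_{l=0}^{k-1}A^l\mathbf e_{1+tk-l}. \tag{1}$$

We call the sum the *residual*, and $(A,\mathbf e,k)$ a *representation* of the observed process. A second model $(B,\mathbf f,k)$ of the same form is another representation if it gives the observed process the same law. This is the meaning of the infinite-sample limit in Gong et al. Put

$$L=[I\ A\ \cdots\ A^{k-1}],\qquad L'=[I\ B\ \cdots\ B^{k-1}].$$

Their columns are $A^l\delta_i$ and $B^l\delta_i$, where $\delta_1,\dots,\delta_n$ is the standard basis.

Let $\varphi_i$ be the characteristic function of $e_i$. Constants count as Gaussian. The assumptions of Gong et al. are the following.

**A1.** The spectral radius of $A$ is less than one.

**A2.** (a) For $i\ne j$, $e_i$ is not distributed as $ce_j+b$ with $c\neq0$. (b) The $\varphi_i$ are all analytic on $\mathbb R$, or all non-vanishing. (c) No $\varphi_i$ equals $\varphi\exp P$, where $\varphi$ is a characteristic function, $P$ is a polynomial of degree at least 2, and $\exp P$ is bounded on $\mathbb R$.

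Gong et al. use centred noise, which forces $b=0$. We allow shifts so that no moments are needed, and likewise "symmetric" means symmetric about some point. They do not define the "exponent factor" excluded in (c). Asking it to be bounded only weakens the assumption, and some restriction is necessary because $\varphi_i=(\varphi_i\exp(-t^2))\exp(t^2)$ always.

## 3. Identifiability of the Transition Matrix

### 3.1. Effect of Proportional Columns

Noise terms that enter along the same line are seen only through their sum, and a sum may split in several ways.

**Theorem 1.** *Each conclusion of Theorem 2 of Gong et al. (2015), restated as (i)–(iii) in Section 3.2, fails for some pair of representations that both satisfy A1 and A2 and have centred, asymmetric, non-Gaussian noise.*

The illustrations below prove this. In each, $k=2$, both processes are stationary, and $A^2=B^2$. By (1), it is then enough that the residuals have the same law. Let $g,g'$ be independent centred standard exponential variables. The conditions on the noise are checked in Section 3 of the Supplementary Material.

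**A reversed causal direction.** Let $h$ have the law of $g+0.8g'$, and take

$$A=\begin{bmatrix}0.8&0.5\\0&-0.8\end{bmatrix},\quad \mathbf e=\begin{bmatrix}g\\-1.6h\end{bmatrix},\qquad B=\begin{bmatrix}-0.8&0\\1.28&0.8\end{bmatrix},\quad \mathbf f=\begin{bmatrix}h\\-1.6g\end{bmatrix},$$

with independent components. Here $A$ is the first illustrative matrix of Gong et al. We have $A^2=B^2=0.64I$, and both residuals are distributed as

$$(h_1-0.8h_3,\ -1.6h_2+1.28h_3)^\top$$

for independent copies $h_1,h_2,h_3$ of $h$. The matrix $A$ is invertible, with non-zero diagonal and a weakly connected graph. Yet $B$ does not arise from $A$ by changing signs of columns, so (i), (ii) and (iii) all fail. Note also that the stable matrix $B$ lengthens $\delta_1$.

**Positive self influences.** Let $e_i$ and $f_i$ each be a sum of $i$ independent copies of $g$, for $i=1,2,3$. With $v=(1,1,3)^\top/10$ and $w=(1,2,2)^\top/10$, take $A=[v\ v\ w]$ and $B=[w\ w\ v]$. Then

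$$A^2=B^2=\frac1{100}\begin{bmatrix}5&5&5\\8&8&7\\12&12&13\end{bmatrix}.$$

Since $e_1+e_2$ and $e_3$ are independent and identically distributed, $A\mathbf e$ and $B\mathbf f$ have the same law. All entries of $A$ and $B$ are positive, so the second claim of (i) fails too. All singular values are below one, so stating A1 with singular values, as in the preprint of Tank et al. (2019), does not help.

**A single series.** Let $A=\frac12$, $B=-\frac12$, $e_1=g-\frac12g'$ and $f_1=g+\frac12g'$. Both residuals are distributed as $g_1+\frac12g_2-\frac12g_3-\frac14g_4$, for independent copies $g_r$ of $g$. Thus (ii) fails even for $n=1$.

### 3.2. Identifiability at the Causal Frequency

We now restore the omitted hypothesis, in a form that allows zero columns.

**A3.** No two non-zero columns of $L$ are proportional. If $L$ has a zero column, the same is required of $L'$.

When $L$ has no zero column, nothing at all is assumed about the second representation. We first recover the columns of $L$ without their order.

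**Proposition 1.** *Let $(A,\mathbf e,k)$ and $(B,\mathbf f,k)$ represent the same observed process, with all $e_i$ non-Gaussian, and assume A2 and A3. Then $B^k=A^k$. For each $i$, the list $(B^l\delta_i)_{0\le l<k}$ arises from $(A^l\delta_i)_{0\le l<k}$ by reordering and changing signs. No sign changes if $e_i$ is asymmetric.*

*Proof.* Let $\psi_i$ and $\chi_i$ be the continuous logarithms, vanishing at $0$, of the characteristic functions of $e_i$ and $f_i$. In the analytic case of A2(b), identities between these functions are read near the origin. In the non-vanishing case they are read everywhere. We write $\equiv$ for equality up to a polynomial, and use two lemmas.

**Lemma 1.** *Let $v_0\neq0$, and let none of $v_1,\dots,v_p\in\mathbb R^n$ be a non-zero multiple of $v_0$. If the functions $G_r$ are continuous and $\sum_{r=0}^pG_r(u^\top v_r)=0$ for $u$ near $0$ (or for all $u$), then $G_0$ is a polynomial near $0$ (or everywhere).*

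*Proof of Lemma 1.* For $r\ge1$ choose $w_r$ with $w_r^\top v_r=0$ and $w_r^\top v_0=1$. A difference in $u$ with step $sw_r$ removes the $r$th term. Taking all $p$ differences leaves $\Delta_s^pG_0(t)=0$ for small (or all) $s,t$, where $\Delta_sG(t)=G(t+s)-G(t)$.

The convolution of $G_0$ with a narrow smooth bump satisfies the same equation. Dividing by $s^p$ and letting $s\to0$ shows that its $p$th derivative vanishes. So on a fixed interval about $0$ (or on $\mathbb R$), $G_0$ is a limit of polynomials of degree less than $p$, and hence is one. ∎

**Lemma 2.** *If $\psi_i(t)\equiv\psi_j(ct)$ with $c\in\mathbb R$, then $i=j$ and $c=\pm1$, with $c=1$ if $e_i$ is asymmetric. In particular, $\psi_i\not\equiv0$.*

*Proof of Lemma 2.* By A2(b), $\varphi_i(t)=\varphi_j(ct)\exp P(t)$ on all of $\mathbb R$, for a polynomial $P$ with $P(0)=0$ and $P(-t)=\overline{P(t)}$. The real part of $P$ is even, so $\exp P$ or $\exp(-P)$ is bounded, and the former is bounded if $c=0$. Applying A2(c) to $\varphi_i$ or $\varphi_j$, respectively, gives $\deg P\le1$.

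Thus $e_i$ is distributed as $ce_j+b$ for a real $b$. Since $e_i$ is not constant, $c\ne0$, and A2(a) gives $i=j$. If $|c|\neq1$, iterating $|\varphi_i(t)|=|\varphi_i(ct)|$ towards $0$ gives $|\varphi_i|=1$, which makes $e_i$ constant. Finally, $c=-1$ makes $e_i$ symmetric. ∎

*Step 1: the residuals agree.* Both $\mathbf r=\tilde{\mathbf x}_3-A^k\tilde{\mathbf x}_2$ and $\mathbf r'=\tilde{\mathbf x}_3-B^k\tilde{\mathbf x}_2$ are independent of $\mathbf y=(A^k-B^k)\tilde{\mathbf x}_2$. Since $\mathbf r'=\mathbf r+\mathbf y$ and $\mathbf r=\mathbf r'-\mathbf y$, their characteristic functions satisfy $\varphi_{\mathbf r}=\varphi_{\mathbf r}|\varphi_{\mathbf y}|^2$. So $|\varphi_{\mathbf y}|=1$ near $0$, and $\mathbf y$ is constant.

For $u\ne0$, the variable $u^\top\tilde{\mathbf x}_2$ has a non-zero multiple of some noise term as an independent summand, so it is not constant. Hence $A^k=B^k$ and $\mathbf r=\mathbf r'$.

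*Step 2: they agree on each line.* Taking log-characteristic functions of the residuals gives

$$\sum_{i}\sum_{l<k}\psi_i(u^\top A^l\delta_i)=\sum_{j}\sum_{m<k}\chi_j(u^\top B^m\delta_j).$$

(In the non-vanishing case $\varphi_{\mathbf r}$ has no zeros, so neither do its factors, and the $\chi_j$ exist everywhere.) Fix $v\neq0$ and collect the non-zero columns on the line $\mathbb Rv$ into one term. Lemma 1 gives

$$\sum_{A^l\delta_i=av}\psi_i(at)\ \equiv\sum_{B^m\delta_j=cv}\chi_j(ct), \tag{2}$$

where the sums run over those columns of $L$ and of $L'$.

*Step 3: the columns match.* By A3, the left side of (2) has at most one term. Since $\psi_i\not\equiv0$, each line occupied by a non-zero column of $L$ is also occupied by one of $L'$. The right side has at most one term as well: either A3 says so, or $L$ occupies $nk$ lines and $L'$ has only $nk$ columns.

Both matrices contain the column $\delta_j$, so (2) with $v=\delta_j$ gives $\chi_j\equiv\psi_j\not\equiv0$. Hence $L$ and $L'$ occupy exactly the same lines, which pairs off their non-zero columns. For a pair $B^m\delta_j=cA^l\delta_i$, equation (2) reads $\psi_i(t)\equiv\psi_j(ct)$. By Lemma 2, $j=i$ and $c=\pm1$, with $c=1$ if $e_i$ is asymmetric. The remaining entries of the two $i$th lists are zero and equal in number. ∎

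Stability now determines the order, which yields the main result.

**Theorem 2.** *Let $(A,\mathbf e,k)$ and $(B,\mathbf f,k)$ represent the same observed process, with all $e_i$ non-Gaussian. Under A1, A2 and A3, the following hold.*

*(i) $B=AD$ for a diagonal matrix $D$ with diagonal entries $\pm1$. If $A$ and $B$ both have positive diagonals, then $B=A$.*

*(ii) If every $e_i$ is asymmetric, then $B=A$.*

*(iii) If $A$ is invertible, has no zero on its diagonal, and has a weakly connected graph, then $B=A$ for odd $k$ and $B=\pm A$ for even $k$.*

The proof is in Section 1 of the Supplementary Material.

### 3.3. Extension to Causal Graphs with Sinks

Call a series $s$ a *sink* if it influences no other series, that is, $A\delta_s=a_{ss}\delta_s$. Call it *isolated* if, in addition, no other series influences it. For $k\ge2$, a sink with non-zero self influence violates A3, as well as the hypothesis of the ICA theorems. This already happens for a single cause and its effect, so we cover the case separately.

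**A3′.** For each sink $s$, $a_{ss}^k$ is a simple eigenvalue of $A^k$. After the columns $A^l\delta_s$ with $s$ a sink and $l\geq1$ are deleted from $L$, the remaining columns are pairwise linearly independent.

**Theorem 3.** *Theorem 2 holds with A3′ in place of A3, provided in (ii) that $k$ is odd or no series is isolated. For every directed graph containing all self-loops, A3′ holds for Lebesgue-almost every matrix supported on that graph.*

The proof is in Section 2 of the Supplementary Material. The three illustrations of Section 3.1 show, in order, that the eigenvalue condition, the column condition and the proviso in (ii) cannot be dropped.

## 4. Conclusion

We have revisited the identifiability of a non-Gaussian VAR model from subsampled data. The theorem of Gong et al. needs a condition on proportional columns, without which even the causal direction can be ambiguous. With that condition, finite differences match the columns and a shared Lyapunov norm orders them. Our conditions A3 and A3′ are sufficient; we have not characterized exactly which of the remaining matrices are identifiable.

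## References

Darmois, G. Analyse générale des liaisons stochastiques. *Revue de l'Institut International de Statistique*, 21:2–8, 1953.

Eriksson, J. and Koivunen, V. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11(7):601–604, 2004.

Forré, P. Foundations of independent component analysis. arXiv:2608.13229, 2026.

Gong, M., Zhang, K., Schölkopf, B., Tao, D., and Geiger, P. Discovering temporal causal relations from subsampled data. In *Proceedings of the 32nd International Conference on Machine Learning*, 2015.

Kagan, A. M., Linnik, Y. V., and Rao, C. R. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

Lukacs, E. *Characteristic Functions*. Griffin, 2nd edition, 1970.

Mlikota, M. Parameter identification and inference in discretely sampled or temporally aggregated autoregressions. arXiv:2608.13224, 2026.

Palm, F. C. and Nijman, T. E. Missing observations in the dynamic regression model. *Econometrica*, 52:1415–1435, 1984.

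Pandeva, T. and Forré, P. Multi-view independent component analysis with shared and individual sources. In *Uncertainty in Artificial Intelligence*, 2023. arXiv:2210.02083.

Skitovich, V. P. Linear forms of independent random variables and the normal distribution law. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 18:185–200, 1954.

Stein, P. Some general theorems on iterants. *Journal of Research of the National Bureau of Standards*, 48:82–83, 1952.

Tank, A., Fox, E. B., and Shojaie, A. Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika*, 106:433–452, 2019. Preprint arXiv:1704.02519.

Wang, K. and Seigal, A. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.

# Supplementary Material

## 1. Proof of Theorem 2 in Section 3.2

*Proof.* By Proposition 1, $B^k=A^k$, so we may assume $k\ge2$. With $|\cdot|$ the Euclidean length, A1 lets us define a norm $N$ by

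$$N(u)^2=\sum_{l\ge0}|u^\top A^l|^2=\sum_{q\ge0}|u^\top A^{kq}L|^2 .$$

The first expression gives $N(A^\top u)^2=N(u)^2-|u|^2$. The second is unchanged when the columns of $L$ are permuted or change sign. By Proposition 1, $B$ therefore defines the same norm and satisfies the same identity.

Let $\|v\|=\max_{N(u)=1}u^\top v$ be the dual norm. For $v\ne0$ and a suitable $u$ with $N(u)=1$,

$$\|Av\|=u^\top Av\le N(A^\top u)\,\|v\|<\|v\|,$$

and likewise $\|Bv\|<\|v\|$. So both lists in Proposition 1 strictly decrease in this norm until they reach zero, and they must be in the same order. Together with $B^k=A^k$, this gives

$$B^l=A^lD_l\qquad(1\le l\le k),$$

where each $D_l$ is diagonal with diagonal entries $\pm1$. Write $D=D_1=\operatorname{diag}(d_i)$.

(i) We have $B=AD$. If $a_{ii}$ and $b_{ii}=a_{ii}d_i$ are both positive, then $d_i=1$.

(ii) By Proposition 1 no sign changes, so $B=A$.

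(iii) Cancelling $A$ in $(AD)^2=A^2D_2$ gives $DAD=AD_2$. Comparing diagonals gives $D_2=I$. Hence $d_id_j=1$ whenever $a_{ij}\ne0$, and connectivity gives $D=\pm I$. For odd $k$, the identity $B^k=A^k\neq0$ excludes $B=-A$. ∎

## 2. Proof of Theorem 3 in Section 3.3

*Proof.* The two lemmas and Steps 1 and 2 of Proposition 1 do not use A3. Let $S$ be the set of sinks of $A$. The matrix $B$ commutes with $B^k=A^k$, so it preserves the eigenspace $\mathbb R\delta_s$ for each $s\in S$. Thus $B\delta_s=b_{ss}\delta_s$ with $b_{ss}^k=a_{ss}^k$, and $B^l\delta_s=\pm A^l\delta_s$ for all $l$.

The $k(n-|S|)$ columns $A^l\delta_i$ with $i\notin S$ lie on distinct lines, none of them the axis of a sink. By (2), each such line contains a non-zero column $B^m\delta_j$, necessarily with $j\notin S$. By counting, this is a bijection. As in Step 3, the axes give $\chi_j\equiv\psi_j$ for $j\notin S$, and Lemma 2 applies to each pair.

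So Proposition 1 holds, except that asymmetry need not fix the signs at sinks. The sorting argument and the proofs of (i) and (iii) are unchanged.

For (ii), we obtain $B^l\delta_i=A^l\delta_i$ for $i\notin S$ and $l\le k$. Hence $B-A$ is diagonal and supported on $S$. If $k$ is odd, then $b_{ss}=a_{ss}$. If $k$ is even and $s\in S$ is not isolated, choose $i\ne s$ with $a_{si}\neq0$. Then $i\notin S$, so

$$(B-A)A\delta_i=B^2\delta_i-A^2\delta_i=0.$$

The $s$th coordinate is $(b_{ss}-a_{ss})a_{si}$, so again $b_{ss}=a_{ss}$.

For the last claim, almost every matrix supported on the graph has exactly the sinks of the graph. For such a matrix, A3′ holds if finitely many polynomials in its entries are non-zero: the discriminant of the characteristic polynomial of $A^k$, and the Gram determinant of each pair of remaining columns. It suffices to show that none of these vanishes identically.

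A diagonal matrix with distinct positive entries handles the discriminant and the pairs $A^l\delta_i,A^m\delta_j$ with $i\ne j$. For $i=j\notin S$ and $l\ne m$, take an edge from $i$ to some $r\neq i$ and put $A=I+\delta_r\delta_i^\top$. The two columns are then $\delta_i+l\delta_r$ and $\delta_i+m\delta_r$, which are independent. ∎

## 3. Details of the Illustrations in Section 3.1

Absolute skewness is invariant under non-constant affine maps. In the first illustration, its values for the two components are $2$ and $2(1+0.8^3)/(1+0.8^2)^{3/2}\approx1.44$. In the second, they are $2/\sqrt i$ for $i=1,2,3$. In the third, the third cumulants are $2(1\mp\frac18)\ne0$. So all noise terms are asymmetric and non-Gaussian, and A2(a) holds.

Each noise term is a finite linear combination of independent centred exponentials. Its characteristic function is therefore $\exp(\mathrm ibt)/Q(t)$, with $b$ real and $Q$ a polynomial without real zeros. Both alternatives of A2(b) hold.

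For A2(c), suppose this function equals $\varphi\exp P$, with $\varphi$ a characteristic function, $\exp P$ bounded on $\mathbb R$, and $d=\deg P\ge2$. Then $\varphi$ is analytic near $0$. A characteristic function analytic near $0$ extends to a bounded analytic function on some strip $|\operatorname{Im}z|<y_0$ (Lukacs, 1970, Section 7.1). On that strip, $|\exp(-P)|\le C|Q|$. So on each horizontal line in it, the polynomial $\operatorname{Re}P$ decreases at most logarithmically, and is therefore bounded below.

On the real axis $\operatorname{Re}P$ is also bounded above, so it is constant. Thus all non-constant coefficients of $P$ are imaginary. If the leading term is $\mathrm i\alpha z^d$, then

$$\operatorname{Re}P(t+\mathrm iy)=-\alpha d\,y\,t^{d-1}+O(t^{d-2}).$$

For $\alpha y>0$ this tends to $-\infty$ as $t\to+\infty$, a contradiction. Hence A2(c) holds, which completes the proof of Theorem 1. ∎
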